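# Minimax Adaptive Control for Finite Sets of Positive Linear Systems: A Short Proof of the Bencherki–Rantzer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a discrete-time positive linear system whose parameters lie in a known finite set and whose disturbances keep the state nonnegative. Bencherki and Rantzer proved that a family of cost vectors, one for each pair of models, yields an explicit solution of a minimax Bellman inequality whenever the vectors satisfy certain one-step inequalities. The same vectors then certify an $\ell_1$-gain bound for a certainty equivalence controller. We give a short, self-contained proof of this theorem under the original hypotheses. It consists of a weighted sum of two triangle inequalities and a telescoping sum, and requires neither value iteration nor the solution of the adversary's maximization problem. The argument also gives a separate cost bound for each plant. For fixed feedback gains, it leads to an equivalent statement of the hypotheses as finitely many linear inequalities.

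## 1 Introduction

An adaptive controller has to regulate a plant before it knows which plant it is facing. Minimax adaptive control, introduced by Didinsky and Başar [4], judges such a controller by its cost against the worst combination of plant and disturbance. A bound on this cost therefore covers the learning transient as well.

Most of the theory concerns quadratic costs. Vinnicombe [11] studied scalar plants with an unknown sign, and Rantzer [7] treated finite sets of linear plants by attaching a value function to every pair of models. Later work addressed the numerical solution [3] and feasibility [2] of the resulting matrix inequalities, and the extension to output feedback [6]. For some particular model classes, the Bellman equation has been solved exactly [9, 10].

For positive systems, linear costs and value functions take the place of quadratic ones [5, 8]. Bencherki and Rantzer [1] carried the pairwise construction over to this setting. Their main result, [1, Theorem 3], gives sufficient conditions for a gain bound when the controller always acts on the model that best fits the past data. Its proof, the only one we know of, has three layers:

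1. Two scalar piecewise linear maximization problems are solved region by region and then extended to vectors [1, Lemmas 1 and 2].
2. The resulting formulas are used to verify a Bellman inequality.
3. The cost bound is deduced from [1, Theorem 1(iii)], which is proved by reformulating the game and comparing value iterations.

This paper shows that the first layer can be replaced by one line and the third by a summation. The idea is to split the disturbance penalty $\gamma$ as $p+(\gamma-p)$, where $p$ is the cost vector of a pair of models. The part $p$ pays for any excess of the next state over the mean of the two predictions. The part $\gamma-p$ charges the adversary for the disagreement between the predictions. The hypothesis $0\le p\le\gamma$ says exactly that both parts are nonnegative.

### 1.1 Contributions

*(C1). A short proof.* We prove both conclusions of [1, Theorem 3], the Bellman inequality and the cost bound, under unchanged hypotheses. The whole proof is Appendix A.1, which invokes no other result.

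*(C2). A bound for each plant.* Under the same hypotheses, one index of the pair of models can be held fixed throughout the argument. If plant $j$ is the true one, the cost is therefore at most $\max_i p_{ij}^\top x_0$. This refines the bound $\max_{i,j}p_{ij}^\top x_0$ of [1].

*(C3). A linear program for fixed gains.* The hypotheses involve nonlinear inequalities at every point of the orthant. For fixed feedback gains, the same splitting converts them exactly into finitely many linear constraints.

The theorem and the controller are due to [1]. The pairwise value functions, and the step that replaces one history variable by the smallest one, come from [7]. Working with the mean and half-difference of two predictions has a quadratic counterpart in [7, Lemma 5]. Summing a one-step inequality along a trajectory is the classical dissipation argument of Willems [13].

### 1.2 Organisation

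Section 2 sets up the problem. Section 3 states the results, beginning with an unknown input direction and continuing with general finite model sets and the linear program. Section 4 concludes, and Appendix A contains the proofs.

### 1.3 Notation and Preliminaries

The nonnegative orthant is $\mathbb R^n_+$, and $\mathbf 1$ is the vector of ones. Inequalities, absolute values and maxima of vectors are taken entry by entry. In particular,

$$
\max\{a,b\}=\tfrac12(a+b)+\tfrac12|a-b|. \tag{1.1}
$$

The indices $i,j,k$ range over $\{1,\dots,M\}$.

## 2 Problem formulation

The setting is that of [1, Section 5].

### 2.1 Positive system class

Fix a model set

$$
\mathcal M=\{(A_1,B_1),\dots,(A_M,B_M)\}\subset\mathbb R_+^{n\times n}\times\mathbb R^{n\times m},
$$

a matrix $E\in\mathbb R_+^{m\times n}$, and weights $s,\gamma\in\mathbb R^n_+$ and $r\in\mathbb R^m$. The state evolves as

$$
x_{t+1}=A_jx_t+B_ju_t+w_t,\qquad x_0\in\mathbb R^n_+, \tag{2.1}
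$$

where the index $j$ is constant and hidden from the controller. An input is admissible if $|u_t|\le Ex_t$. A disturbance, which may have either sign, is admissible if $x_{t+1}\ge0$.

**Assumption 1.** $A_i\ge|B_i|E$ for every $i$, and $s\ge E^\top|r|$.

With admissible inputs, this makes the zero disturbance admissible and the stage cost $s^\top x+r^\top u$ nonnegative. Feedback gains are taken from

$$
\mathcal K(E):=\{\operatorname{diag}(\lambda)E:\ \lambda\in[-1,1]^m\},
$$

so that $u=Kx$ is admissible for all $K\in\mathcal K(E)$ and $x\ge0$.

### 2.2 The minimax cost

For a causal policy $\mu$ with admissible inputs, define

$$
J^{(j)}_\mu(x_0):=\sup_{w,\,T}\ \sum_{t=0}^T\bigl(s^\top x_t+r^\top u_t-\gamma^\top|w_t|\bigr),
\qquad
J_\mu(x_0):=\max_jJ^{(j)}_\mu(x_0).
$$

The supremum runs over all horizons $T\ge0$ and all admissible disturbances in (2.1). If $J_\mu(0)\le0$, then for every plant in $\mathcal M$ the $\ell_1$-gain from the disturbance to the stage cost is at most the largest entry of $\gamma$.

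### 2.3 Historical data and the Bellman inequality

The controller records the accumulated prediction error of each model in a vector $Z=(z^{(1)},\dots,z^{(M)})$. When the input $u$ is applied at the state $x$ and the next state is $v$, this vector is updated to $Z_+$, where

$$
z^{(i)}_+=z^{(i)}+\gamma^\top|v-A_ix-B_iu|. \tag{2.2}
$$

Starting from $Z_0=0$, this defines $Z_t$ along any trajectory. If plant $j$ is the true one, its prediction errors are the disturbances, so

$$
z^{(j)}_{T+1}=\sum_{t=0}^T\gamma^\top|w_t|. \tag{2.3}
$$

A function $V:\mathbb R^n_+\times\mathbb R^M\to\mathbb R$ satisfies the *Bellman inequality* if $\mathcal FV\le V$, where

$$
\mathcal FV(x,Z):=\inf_{|u|\le Ex}\ \sup_{v\ge0}\ \bigl\{s^\top x+r^\top u+V(v,Z_+)\bigr\}.
$$

Given gains $K_1,\dots,K_M\in\mathcal K(E)$, the *certainty equivalence policy* is

$$
u_t=K_{k_t}x_t,\qquad k_t\in\arg\min_i z_t^{(i)}, \tag{2.4}
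$$

with ties broken arbitrarily.

## 3 Explicit solutions to the Bellman inequality

### 3.1 Positive systems with unknown input direction

We start with the two plants $(A,B)$ and $(A,-B)$, indexed by $\sigma\in\{+,-\}$.

**Theorem 1** ([1, Theorem 2]). *Let Assumption 1 hold and let $K_+,K_-\in\mathcal K(E)$. Suppose that, for both signs $\sigma$ and all $x\ge0$, the vectors $p_+,p_-,h$ satisfy $0\le p_\sigma\le h\le\gamma$ and*

$$
\begin{aligned}
\text{(i)}\quad& p_\sigma\ge s+K_\sigma^\top r+(A+\sigma BK_\sigma)^\top p_\sigma,\\
\text{(ii)}\quad& h\ge s+K_{-\sigma}^\top r+(A+\sigma BK_{-\sigma})^\top p_\sigma,\\
\text{(iii)}\quad& h^\top x\ge s^\top x+r^\top K_\sigma x+h^\top Ax-(\gamma-h)^\top|BK_\sigma x|.
\end{aligned}
$$

*Then the function*

$$
\overline V(x,Z)=\max\bigl\{p_+^\top x-z^{(+)},\ \ p_-^\top x-z^{(-)},\ \ h^\top x-\tfrac12(z^{(+)}+z^{(-)})\bigr\}
$$

*satisfies the Bellman inequality, and the policy (2.4) achieves $J_\mu(x_0)\le h^\top x_0$.*

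*Proof.* This is a special case of Theorem 2 below. See Appendix A.2. ∎

### 3.2 The general case

Write $G_{ik}:=A_i+B_iK_k$ for the closed-loop matrix of model $i$ under gain $k$. Given vectors $p_{ij}$, put

$$
R_{ijk}(x):=s^\top x+r^\top K_kx+p_{ij}^\top\max\{G_{ik}x,G_{jk}x\}-\tfrac12\gamma^\top|G_{ik}x-G_{jk}x|. \tag{3.1}
$$

The assertions about $\overline V$ and $J_\mu$ in the next theorem are [1, Theorem 3]. Those about $W_j$ and $J^{(j)}_\mu$ are the refinement (C2).

**Theorem 2.** *Let Assumption 1 hold and let $K_1,\dots,K_M\in\mathcal K(E)$. Suppose that the vectors $p_{ij}\in\mathbb R^n$ satisfy $0\le p_{ij}=p_{ji}\le\gamma$, and that*

$$
R_{ijk}(x)\le p_{jk}^\top x\qquad\text{for all }x\in\mathbb R^n_+ \tag{3.2}
$$

*for every triple $(i,j,k)$ other than those with $i\ne j=k$. Define*

$$
V^{ij}(x,Z):=p_{ij}^\top x-\tfrac12\bigl(z^{(i)}+z^{(j)}\bigr),\qquad
W_j:=\max_iV^{ij},\qquad
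\overline V:=\max_{i,j}V^{ij}.
$$

*Then $\overline V$ satisfies the Bellman inequality, and so does each $W_j$. For every $x_0\ge0$, the policy (2.4) achieves*

$$
J^{(j)}_\mu(x_0)\le\max_ip_{ij}^\top x_0\quad\text{for each }j,
\qquad\text{and hence}\qquad
J_\mu(x_0)\le\max_{i,j}p_{ij}^\top x_0 .
$$

*Proof.* See Appendix A.1. ∎

**Remark 1.** The proof never has to find the adversary's best move, but that move can be read off afterwards. Both inequalities in (A.1) become equalities at $v=\max\{G_{ik}x,G_{jk}x\}$. This is the maximizer obtained by case analysis in [1].

### 3.3 Solving the inequalities for fixed gains

In [1], the inequalities (3.2) are approached by a sequential recipe, and better methods are listed as a topic for future work. By (1.1),

$$
R_{ijk}(x)=s^\top x+r^\top K_kx+\tfrac12p_{ij}^\top(G_{ik}+G_{jk})x-\tfrac12(\gamma-p_{ij})^\top|(G_{ik}-G_{jk})x|. \tag{3.3}
$$

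This is the form in which $R_{ijk}$ arises in our proof. It shows that $R_{ijk}$ is concave in $x$ when $p_{ij}\le\gamma$, so that $x$ can be eliminated by a standard duality argument.

**Proposition 1.** *Fix the gains and a triple $(i,j,k)$, and let $0\le p_{ij}\le\gamma$. Then (3.2) holds for this triple if and only if some $\xi\in\mathbb R^n$ satisfies*

$$
\begin{gathered}
-(\gamma-p_{ij})\le\xi\le\gamma-p_{ij},\\
p_{jk}\ge s+K_k^\top r+\tfrac12(G_{ik}+G_{jk})^\top p_{ij}-\tfrac12(G_{ik}-G_{jk})^\top\xi .
\end{gathered}
\tag{3.4}
$$

*Proof.* See Appendix A.3. ∎

**Remark 2.** Take one vector $\xi$ for each triple required in Theorem 2. For fixed gains, minimizing a scalar $g$ subject to (3.4) and $0\le p_{ij}=p_{ji}\le\gamma\le g\mathbf 1$ is a linear program with $O(M^3n)$ variables and constraints. When it is feasible, its value is the smallest $\ell_1$-gain bound that Theorem 2 certifies with those gains. The actual closed-loop gain may be smaller.

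## 4 Conclusion and future directions

The theorem of Bencherki and Rantzer follows from two triangle inequalities, weighted by $p_{ij}$ and $\gamma-p_{ij}$, and a sum over time. Under its hypotheses, each plant has its own cost bound. For fixed gains, those hypotheses can be checked and optimized by linear programming.

The theorem gives sufficient conditions for one particular policy. We have neither used nor reproved the description of the optimal value and policy by value iteration in [1, Theorem 1]. Two questions left open here are how to optimize the gains together with the cost vectors, for which (3.4) is bilinear, and how far the certified bound lies above the best gain attainable by any causal policy.

## A Proofs of Main Results

### A.1 Proof of Theorem 2

Fix $x,v\in\mathbb R^n_+$ and $Z\in\mathbb R^M$. Let $k$ be any index minimizing $z^{(k)}$, and apply the admissible input $u=K_kx$. Write $c=s^\top x+r^\top u$ for the stage cost and $y_i=G_{ik}x$ for the prediction of model $i$.

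**Two triangle inequalities.** Fix $i$ and $j$, put $p=p_{ij}$, and let $\rho=\tfrac12\bigl(|v-y_i|+|v-y_j|\bigr)$. Then

$$
v-\rho\le\tfrac12(y_i+y_j),\qquad \rho\ge\tfrac12|y_i-y_j|. \tag{A.1}
$$

Since $p\ge0$ and $\gamma-p\ge0$, it follows that

$$
p^\top v-\gamma^\top\rho
=p^\top(v-\rho)-(\gamma-p)^\top\rho
\le\tfrac12p^\top(y_i+y_j)-\tfrac12(\gamma-p)^\top|y_i-y_j| .
$$

By (2.2), the left side is $V^{ij}(v,Z_+)+\tfrac12(z^{(i)}+z^{(j)})$. By (1.1) and (3.1), the right side is $R_{ijk}(x)-c$. Thus

$$
c+V^{ij}(v,Z_+)\le R_{ijk}(x)-\tfrac12\bigl(z^{(i)}+z^{(j)}\bigr). \tag{A.2}
$$

**The Bellman inequality.** The right side of (A.2) is at most $W_j(x,Z)$:

- If $j\ne k$, then (3.2) and $z^{(i)}\ge z^{(k)}$ bound it by $V^{kj}(x,Z)$.
- If $j=k$, apply (3.2) to the triple $(j,i,j)$, which is never excluded. This gives $R_{ijj}(x)=R_{jij}(x)\le p_{ij}^\top x$, so the right side is at most $V^{ij}(x,Z)$.

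Maximizing (A.2) over $i$ therefore yields

$$
c+W_j(v,Z_+)\le W_j(x,Z). \tag{A.3}
$$

The input $u$ depends on neither $v$ nor $j$. Taking the supremum over $v$ gives $\mathcal FW_j\le W_j$, and maximizing over $j$ as well gives $\mathcal F\overline V\le\overline V$.

**The cost bound.** Sum (A.3) along an admissible trajectory of plant $j$ under the policy (2.4). Since $W_j(x,Z)\ge V^{jj}(x,Z)\ge-z^{(j)}$ for $x\ge0$, we obtain

$$
\sum_{t=0}^T\bigl(s^\top x_t+r^\top u_t\bigr)
\le W_j(x_0,0)-W_j(x_{T+1},Z_{T+1})
\le\max_ip_{ij}^\top x_0+z^{(j)}_{T+1}.
$$

By (2.3), the last term equals $\sum_{t=0}^T\gamma^\top|w_t|$. As $T$ and $w$ were arbitrary, $J^{(j)}_\mu(x_0)\le\max_ip_{ij}^\top x_0$. ∎

### A.2 Proof of Theorem 1

Set $p_{\sigma\sigma}=p_\sigma$ and $p_{+-}=p_{-+}=h$. The triples required in Theorem 2 are $(\sigma,\sigma,\sigma)$, $(\sigma,\sigma,-\sigma)$ and $(\sigma,-\sigma,\sigma)$. By (3.3), inequality (3.2) for these triples is condition (i), (ii) and (iii), respectively. Theorem 2 therefore applies, and $\max_{i,j}p_{ij}^\top x_0=h^\top x_0$ because $p_\sigma\le h$. ∎

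### A.3 Proof of Proposition 1

We use von Neumann's minimax theorem [12] in the following form: if $X$ and $Y$ are nonempty compact polytopes and $f:X\times Y\to\mathbb R$ is affine in each argument, then $\max_X\min_Yf=\min_Y\max_Xf$.

Let $X=\{x\ge0:\mathbf 1^\top x=1\}$ and $Y=\{\xi:|\xi|\le\gamma-p_{ij}\}$. Let $b(\xi)$ denote the right side of the second line of (3.4). For every vector $d$ we have $(\gamma-p_{ij})^\top|d|=\max_{\xi\in Y}\xi^\top d$, so (3.3) reads

$$
R_{ijk}(x)=\min_{\xi\in Y}b(\xi)^\top x .
$$

By positive homogeneity, (3.2) is thus equivalent to

$$
\max_{x\in X}\ \min_{\xi\in Y}\ \bigl(b(\xi)-p_{jk}\bigr)^\top x\le0 .
$$

After exchanging the maximum and the minimum, this says that some $\xi\in Y$ makes every entry of $b(\xi)-p_{jk}$ nonpositive. That is (3.4). ∎
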